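\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{defn}{\bf Definition}
\newtheorem{prop}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{corol}{\bf Corollary}[section]
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}\medbreak}
\renewenvironment{proof}{{\bfseries Proof:}}{\cqfd}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Kos}{Kos}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}

\title{\LARGE \bf The Size of the Discrete Ambiguity in Locally Identifiable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generically locally identifiable dynamical network is determined by generic input-output data up to finitely many candidates. We ask how many candidates there can be, at a single frequency, when the topology is known and all edge values are unknown.

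Suppose that $k$ nodes are unmeasured, $m$ are excited and $p$ are measured, with $2\le k\le m\le p$. We prove that the logarithm of the largest possible number of candidates is of order $km\log\min\{k,1+p/m\}$ whenever $m\ge4$ and $p\ge12$, and is asymptotic to this expression when $m$ and $p/m$ tend to infinity. For $n$ nodes the maximum is $2^{\Theta(n^2)}$. This growth already occurs for a single edge of an acyclic network, with real candidates, on an open set of real edge values. The proofs connect network identification with Schubert calculus and with Strassen's degeneration of matrix multiplication.
\end{abstract}

\section{INTRODUCTION}

This paper counts the networks that explain the same input-output data. The signals $w(t)$ of $n$ nodes, the excitations $r(t)$ and the measurements $y(t)$ satisfy
\begin{align}\label{eq:model}
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t).
\end{align}
The binary matrices $B$ and $C$ select $m$ excited and $p$ measured nodes, and we write $k=n-p$ for the number of unmeasured nodes. A known edge set $E$ specifies which entries of $G$ may be nonzero. The data consist of $C(I-G)^{-1}B$, and the unknowns are the entries indexed by $E$.

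\medskip

When all nodes are measured, or all are excited, recovering $G$ is a linear problem \cite{weerts,hgb}, so there is either one solution or a continuum. Partial excitation and measurement, considered in \cite{bgh}, make the problem nonlinear. Legat and Hendrickx \cite{lh20} introduced local identifiability for this setting and characterized its generic version by a rank condition, for the network and for each edge. They observed that it allows recovery up to a discrete ambiguity.

\medskip

Later work has asked whether such an ambiguity can be present. It is absent in separable networks \cite{lh23}, and can arise if some edges are constrained to be equal \cite{hma}. Hansson \cite{hansson} recently showed that it also arises for independent edges. His two examples have six nodes, contain cycles, and admit exactly two solutions. Disjoint copies of them give $2^{\lfloor n/6\rfloor}$ solutions on at most $n$ nodes.

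\medskip

We ask \emph{how large} the ambiguity can be. Its logarithm measures the information that may still be missing once the rank test of \cite{lh20} has succeeded. The analogous number is called the identifiability degree for structural equation models \cite{drton} and for compartmental models, where families of degree $(n-1)!$ are known \cite{gms}. We know of no earlier study of its size for \eqref{eq:model}.

\medskip

We first bound the ambiguity of any network by a count of Young tableaux. We then construct networks which match this bound on a logarithmic scale. For $2\le k\le m\le p$, they match it up to a constant factor if $m\ge 4$ and $p\ge12$, and with the exact leading constant if $m,p/m\to\infty$ (Theorem~\ref{thm:main}). It follows that the worst case on $n$ nodes is $2^{\Theta(n^2)}$, even for one edge of an acyclic network. We also show that one unmeasured node never causes a discrete ambiguity, whereas two can cause an ambiguity of any prescribed size.

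Two ideas are borrowed from other problems. Schubert calculus was used to count pole-placing feedback laws in \cite{bb}. The scaling in Lemma~\ref{lem:pack} is the one by which Strassen \cite{strassen} extracted quadratically many independent products from a matrix product.

\medskip
\noindent\textbf{Assumptions}:
As in \cite{lh20}, the data are exact, noise is not exploited, $I-G$ is invertible, and one frequency is considered. Thus $G$ and $T=(I-G)^{-1}$ are complex matrices. We do not count rational functions of $z$. Our real acyclic examples can, however, be read as stable networks of static gains. None of our constructions uses self-loops or known edges. Logarithms are natural.

\section{AMBIGUITY}

Let $x\in\CC^{|E|}$ collect the edge values, let $h(x)=CT(x)B$, and let $K(x)$ be the Jacobian of $h$. It represents the map $\Delta\mapsto CT\Delta TB$ on matrices $\Delta$ supported on $E$. By \cite{lh20}, the network is generically locally identifiable if and only if $K(x)$ has full column rank for almost all $x$. An edge $e$ is generically locally identifiable if and only if, for almost all $x$, every vector of $\ker K(x)$ has zero $e$-th entry. By the Jacobian criterion, this says that $x_e$ is algebraic over the field $\CC(h)$ generated by the entries of $h$.

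\medskip
\begin{defn}
A \emph{candidate} for $G$ is a matrix $\tilde G$ supported on $E$, with $I-\tilde G$ invertible, such that
\[
C(I-\tilde G)^{-1}B=C(I-G)^{-1}B .
\]
The \emph{ambiguity} of a generically locally identifiable network is the number of candidates for almost all $G$. The ambiguity of a generically locally identifiable edge is the number of values that it takes among the candidates, for almost all $G$.
\end{defn}
\medskip

These numbers are the field degrees $[\CC(x):\CC(h)]$ and $[\CC(h,x_e):\CC(h)]$, see \cite[Lecture 7]{harris}. Ambiguity one means generic global identifiability.

\medskip
\begin{defn}
$A(k,m,p)$ is the largest ambiguity of a generically locally identifiable network with at most $k$ unmeasured, at most $m$ excited and at most $p$ measured nodes.
\end{defn}
\medskip

The relevant range is $k\le m\le p$. Indeed, reversing all edges exchanges excitations and measurements and preserves ambiguities. Moreover, every node linked to another one must be excited or measured, since its signal could otherwise be rescaled without changing the data \cite{bgh}. For $k=0$ the equation $(I-\tilde G)TB=B$ is linear in $\tilde G$, so every finite ambiguity equals one.

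\medskip
\noindent\textbf{Genericity:}
``Generic'' and ``almost all'' mean outside a proper algebraic subset. A solution of a square polynomial system is \emph{regular} if the Jacobian is invertible there. We use two standard facts.
\begin{enumerate}
\item[(F1)] If the Jacobian of a rational map $f$ on $\CC^s$ has full column rank somewhere, then for almost all $x$ the fiber through $x$ has exactly $\deg f=[\CC(x):\CC(f)]$ points. They avoid any proper algebraic subset fixed in advance.
\item[(F2)] Finitely many distinct regular solutions persist, and stay distinct and regular, under small changes of the coefficients. Real solutions stay real if the coefficients do.
\end{enumerate}

\section{AMBIGUITY AND SCHUBERT CALCULUS}

Let $k,q\ge1$, and let $c=(c_1,c_2,\dots)$ be a finite list of integers in $[0,q]$ with sum $kq$. The \emph{Kostka number} $\Kos(k,q;c)$ counts the arrays with $k$ rows and $q$ columns which contain each integer $i$ exactly $c_i$ times, increase weakly along rows and increase strictly down columns. It is positive, since writing the entries in order, row after row, gives such an array.

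The following classical statement combines Pieri's formula \cite[\S9.4]{fulton} with Kleiman's transversality theorem \cite{kleiman}.
\begin{enumerate}
\item[(F3)] For generic subspaces $F_i\subset\CC^{k+q}$ of dimensions $q+1-c_i$, exactly $\Kos(k,q;c)$ subspaces $\Lambda$ of dimension $k$ meet every $F_i$ nontrivially. Each $\Lambda\cap F_i$ has dimension one, and these $\Lambda$ avoid any proper subvariety of the Grassmannian fixed in advance.
\end{enumerate}
Each node of a network imposes one such incidence condition on the unmeasured signals. The subspaces involved are far from generic, but we can compare with the generic case.

\medskip
\begin{prop}\label{prop:upper}
Consider a network with $k\ge1$. Let $E_0\subset E$ index a basis of the column space of $K(x)$ for almost all $x$, and let $d_i$ be the number of edges of $E_0$ entering node $i$. There are integers $0\le c_i\le m-d_i$, $i=1,\dots,n$, with sum $km$, such that every generically locally identifiable edge has ambiguity at most
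\begin{align}\label{eq:upper}
\Kos(k,m;c)\le\min\left\{k^{km},\binom{m+p}{m}^{k}\right\}.
\end{align}
If the network is generically locally identifiable, its ambiguity obeys the same bound.
\end{prop}
\medskip

\begin{proof}
The map $\hat h=(h,(x_e)_{e\notin E_0})$ has a generically injective Jacobian. Let $N=\deg\hat h$. Since $\CC(h)$ has transcendence degree $|E_0|$, the $x_e$ with $e\notin E_0$ are algebraically independent over it. The minimal polynomial over $\CC(h)$ of a locally identifiable edge therefore stays irreducible over $\CC(\hat h)$, and has degree at most $N$. If the network is generically locally identifiable, then $\hat h=h$. So it suffices to bound $N$.

Fix a generic fiber of $\hat h$. For $W\in\CC^{k\times m}$, let $X(W)$ be the $n\times m$ matrix whose measured rows are the data and whose unmeasured rows are those of $W$. Taking for $W$ the unmeasured rows of $TB$, each point of the fiber solves
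\begin{align}\label{eq:bilinear}
(I-G)X(W)=B
\end{align}
in the unknowns $(x_e)_{e\in E_0}$ and $W$. The Jacobian of \eqref{eq:bilinear} is generically injective. Indeed, $(I-G)\delta X=\Delta X$ and $C\delta X=0$ give $CT\Delta TB=0$. As $\Delta$ is supported on $E_0$, we get $\Delta=0$ and then $\delta X=0$.

We can thus retain $|E_0|+km$ of the $nm$ scalar equations so that their Jacobian determinant is a nonzero rational function of $x$. By (F1), the $N$ points of a generic fiber are all regular solutions of the retained system. Suppose that $d_i+c_i$ equations are retained in row $i$. The $d_i$ unknown edges entering $i$ occur in no other row, so $c_i\ge0$. Also $c_i\le m-d_i$ and $\sum_ic_i=km$.

Now restore each discarded equation with its own slack variable. This preserves the solutions and their regularity. Every row of $X(W)$, and every constant row vector of length $m$, is a fixed linear combination of the rows of $W$ and $I_m$. Hence row $i$ of the system reads
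\begin{align}\label{eq:incidence}
\Big(f_{i0}+\sum_{l=1}^{m-c_i}t_{il}f_{il}\Big)\begin{bmatrix}W\\ I_m\end{bmatrix}=0,
\end{align}
with constant row vectors $f_{il}\in\CC^{k+m}$. The $t_{il}$ are the $d_i$ edge values and the $m-d_i-c_i$ slack variables.

Perturb the $f_{il}$ so that, for each $i$, they form a basis of a subspace $F_i$, and the $F_i$ are generic. By (F2) at least $N$ solutions remain. For each of them, \eqref{eq:incidence} says that the row space $\Lambda$ of $[I_k,\ -W]$ contains a nonzero vector of every $F_i$. The space $\Lambda$ determines $W$. It also determines the $t_{il}$, because $\Lambda\cap F_i$ has dimension one and the coefficient of $f_{i0}$ equals one. By (F3), $N\le\Kos(k,m;c)$.

Finally, an array with given $c$ is determined by the row assigned to each of its $km$ entries, which gives the bound $k^{km}$. Its $u$-th row is a weakly increasing sequence of length $m$ in $\{u,\dots,u+p\}$, which gives the other bound.
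\end{proof}

For a generically locally identifiable network with the largest possible number $|E|=mp$ of edges, necessarily $c_i=m-d_i$. The bound is then read directly from the in-degrees. The case $k=1$ and edge reversal give the following.

\medskip
\begin{corol}\label{cor:one}
If at most one node is unmeasured, or at most one is unexcited, then every generically locally identifiable edge is generically globally identifiable.
\end{corol}

\section{AMBIGUITY AND MATRIX COMPLETION}

Our lower bounds come from bilinear systems that networks can reproduce exactly. Vectors of $\CC^m$ are written as rows, and $W_u$ is the $u$-th row of $W$.

\medskip
\begin{defn}
A \emph{completion system} of size $k\times m$ consists of a matrix $W\in\CC^{k\times m}$ whose entries are prescribed outside a set $U$ of positions, \emph{auxiliary vectors} $y_1,\dots,y_\alpha\in\CC^m$, and $\pi$ \emph{relations}
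\begin{align}\label{eq:relation}
\sum_{u\in S_i}g_{iu}W_u\equiv\xi_i \pmod{L_i},\qquad i=1,\dots,\pi .
\end{align}
Here $S_i\subset\{1,\dots,k\}$ and $\xi_i\in\CC^m$ are given. The subspace $L_i$ has a given basis, chosen among the auxiliary vectors and the standard basis vectors. The unknowns are the $g_{iu}$ and the entries $W_U$ in the positions $U$. The system must be square:
\[
|U|+\textstyle\sum_i|S_i|=\sum_i\codim L_i .
\]
It is \emph{real} if all its given quantities are real, and \emph{anchored} if the first $k$ columns of $W$ are entirely prescribed.
\end{defn}
\medskip

One may add prescribed columns to $W$ and put the corresponding standard basis vectors in every $L_i$. This \emph{padding} changes neither the solutions nor $\alpha$ and $\pi$. Adding $k$ columns on the left makes a system anchored.

To a completion system we attach the polynomial map
\begin{align*}
\Phi(Q,Y,W_U,g,\gamma)&=(Q,Y,\xi_1,\dots,\xi_\pi),\\
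\xi_i&=\sum_{u\in S_i}g_{iu}W_u+\sum_v\gamma_{iv}v .
\end{align*}
In this map the given quantities have become variables. The matrix $Q\in\CC^{k\times m}$ supplies the entries of $W$ outside $U$, the rows of $Y$ are the auxiliary vectors, and $v$ runs over the standard vectors and rows of $Y$ selected for $L_i$. The source and target of $\Phi$ have equal dimension.

\medskip
\begin{lemma}\label{lem:real}
For every completion system with $k\le m$, there is a network with $k$ unmeasured, $m$ excited and $m+\alpha+\pi$ measured nodes whose map $h$ equals $\Phi$, after deleting constant entries and making real birational changes of coordinates in the source and target. The coordinates $g$ and $\gamma$ are edge values. If the system is anchored, the network is acyclic.
\end{lemma}
\medskip

\begin{proof}
Take $k$ \emph{hidden} nodes, which are excited and unmeasured, and $m$ measured \emph{reference} nodes, of which the last $m-k$ are excited. Write $w_H$ and $w_R$ for their signals. Split $w_R=(w_R',w_R'')$, $r=(r',r'')$, $W=[W',\ W'']$ and $Q=[Q',\ Q'']$ after the first $k$ indices.

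Draw an edge from reference node $j$ to hidden node $u$ when $(u,j)\in U$. Each of the first $k$ reference nodes receives edges from all hidden nodes and from the last $m-k$ reference nodes. Parametrize these edges by
\begin{align}\label{eq:core}
\begin{split}
w_H&=(W-Q)w_R+r',\\
w_R'&=(W')^{-1}w_H-(W')^{-1}W''w_R'',\\
w_R''&=r''.
\end{split}
\end{align}
This parametrization is birational. The $km$ edge values in the second line are birationally equivalent to $W$, and the $|U|$ edge values in the first line then give $Q$.

Next add $\alpha$ measured nodes, fed by all reference nodes with gain matrix $Y$. Last, add one measured node for each relation $i$. It is fed by the hidden nodes in $S_i$ with gains $g_{iu}$, and by the reference and auxiliary nodes corresponding to the basis of $L_i$ with gains $\gamma_{iv}$.

The second line of \eqref{eq:core} says $w_H=Ww_R$. The other two then say
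\[
\hat Qw_R=r,\qquad \hat Q=\begin{bmatrix}Q'&Q''\\0&I\end{bmatrix}.
\]
So the network is well-posed when $W'$ and $Q'$ are invertible. Its data are $\hat Q^{-1}$, $Y\hat Q^{-1}$ and the $\xi_i\hat Q^{-1}$. The last $m-k$ rows of $\hat Q^{-1}$ are constant, and the remaining data are birationally equivalent to $(Q,Y,\xi_1,\dots,\xi_\pi)$.

If the system is anchored, no edge leads from the first $k$ reference nodes to a hidden node, and there is no cycle.
\end{proof}

Here edges from measured nodes absorb the equations that we do not wish to impose. The return edges in \cite{hansson} play a similar role. As a first application, Kostka numbers occur as exact ambiguities.

\medskip
\begin{prop}\label{prop:exact}
Let $k,q\ge1$ and let $1\le c_i\le q$ have sum $kq$. There is an acyclic, generically locally identifiable network with $k$ unmeasured, $m=k+q$ excited and $m+\sum_i(q+1-c_i)$ measured nodes whose ambiguity is exactly $\Kos(k,q;c)$.
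\end{prop}
\medskip

\begin{proof}
Let $U$ consist of the last $q$ columns, let $S_i=\{1,\dots,k\}$, and let each $L_i$ be spanned by its own $q-c_i$ auxiliary vectors. This system is square and anchored. Fix a generic point $(Q,Y,\xi)$ in the target of $\Phi$, so that the spaces $F_i=L_i+\CC\xi_i$ are generic. For any preimage, the row space of $W$ has dimension $k$ and meets every $F_i$ nontrivially.

Conversely, let $\Lambda$ be one of the subspaces in (F3). It projects isomorphically onto the first $k$ coordinates, so it is the row space of exactly one $W$ with $W'=Q'$. Since $L_i$ is a generic hyperplane of $F_i$, it does not contain the line $\Lambda\cap F_i$. Hence exactly one vector of $\Lambda$ is congruent to $\xi_i$ modulo $L_i$, and this determines $g$ and $\gamma$. Thus $\Phi$ is dominant of degree $\Kos(k,q;c)$, and Lemma~\ref{lem:real} applies.
\end{proof}

The contrast with Corollary~\ref{cor:one} appears as soon as $k=2$.

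\medskip
\begin{corol}\label{cor:every}
Every integer $N\ge2$ is the ambiguity of an acyclic network with two unmeasured nodes. For $N=2$ one can take $m=4$ and $p=12$. For $N\ge5$, the matrix $G$ of this network cannot be expressed by radicals in the entries of $CTB$.
\end{corol}
\medskip

\begin{proof}
Take $k=2$, $q=2N-2$ and $c_1=\dots=c_4=N-1$. All ones lie in the first row and all fours in the second. Each number $0,\dots,N-1$ of twos in the first row gives exactly one array, so $\Kos(2,q;c)=N$.

The field $\CC(h)=\CC(Q,Y,\xi)$ is purely transcendental over the function field of the tuples $(F_1,\dots,F_4)$, and $\CC(x)$ is generated over $\CC(h)$ by the coordinates of $\Lambda$. The Galois group of its normal closure is therefore that of the Schubert problem (F3). For $k=2$ this group contains the alternating group on the solutions \cite{bms}, so it is not solvable when $N\ge5$.
\end{proof}

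For larger constructions we only exhibit regular solutions. The next lemma, proved in the Appendix, turns them into candidates and separates them on a single edge.

\medskip
\begin{lemma}\label{lem:edge}
Suppose that a real completion system with $k\le m$ has $N\ge1$ real regular solutions.
\begin{enumerate}[(i)]
\item Its network is generically locally identifiable, with ambiguity at least $N$.
\item If the system is anchored and $k<m$, one can add $m-k+1$ measured nodes so that the network stays acyclic and generically locally identifiable, and one edge has ambiguity at least $N$. For all $G$ in a nonempty open set of real network matrices, this edge takes at least $N$ values among the real candidates.
\end{enumerate}
\end{lemma}

\section{THE LARGEST AMBIGUITY}

We can now state the main result.

\medskip
\begin{thm}\label{thm:main}
Let $2\le k\le m\le p$ and $\theta=\min\{k,1+p/m\}$.
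\begin{enumerate}[(i)]
\item There is an absolute constant $c_0>0$ such that, if $m\ge4$ and $p\ge12$,
\[
c_0\,km\log\theta\le\log A(k,m,p)\le3\,km\log\theta .
\]
The lower bound is achieved by the ambiguity of a single edge in an acyclic network.
\item If $m\to\infty$ and $p/m\to\infty$, then, uniformly in $k$,
\[
\log A(k,m,p)=(1+o(1))\,km\log\theta .
\]
\end{enumerate}
\end{thm}
\medskip

The networks of Proposition~\ref{prop:exact} use too many measured nodes to prove this, because each relation has its own auxiliary vectors. We use two lemmas instead. The first, proved in the Appendix, encodes the factorizations of a polynomial of degree $\kappa\rho$ into $\kappa$ monic factors of degree $\rho$.

\medskip
\begin{lemma}\label{lem:factor}
For integers $\kappa\ge2$ and $\rho,\tau\ge1$, put $\ell=\tau+\kappa-1$ and
\begin{align}\label{eq:param}
\mu=\ell(\rho+1)+1,\qquad\alpha=\ell\kappa\rho^2,\qquad\pi=\tau\kappa\rho .
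\end{align}
There is a real completion system of size $\kappa\times\mu$, with $\alpha$ auxiliary vectors and $\pi$ relations, which has at least $\big((\kappa\rho)!/(\rho!)^\kappa\big)^\tau$ real regular solutions.
\end{lemma}
\medskip

The second lemma fits $ab$ copies of a system into a number of nodes that is only linear in $a+b$.

\medskip
\begin{lemma}\label{lem:pack}
Suppose that a real completion system of size $\kappa\times\mu$, with $\alpha$ auxiliary vectors and $\pi$ relations, has $N$ real regular solutions. For all $a,b\ge1$ there is a real completion system of size $a\kappa\times b\mu$, with $b\alpha$ auxiliary vectors and $(a+b-1)\pi$ relations, which has at least $N^{ab}$ real regular solutions.
\end{lemma}
\medskip

\begin{proof}
Let $\varepsilon>0$. The new matrix has $a\times b$ blocks
\[
\varepsilon^{(t-s)^2}W^{s,t},\qquad1\le s\le a,\quad1\le t\le b,
\]
where each $W^{s,t}$ has the original prescribed entries and its own unknowns in the positions $U$. Place a copy of every auxiliary vector in each of the $b$ column blocks.

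For each original relation $i$ and each integer $d$ with $1-a\le d\le b-1$, define a relation as follows. It uses the rows $S_i$ of every row block $s$ with $1\le s+d\le b$, and we write their coefficients as $\varepsilon^{2ds}g^{d,s}_{iu}$. Its subspace is a direct sum over the column blocks $t$. If $1\le t-d\le a$, the summand is $L_i$ and the right-hand side in that block is $\varepsilon^{2dt-d^2}\xi_i$. Otherwise the summand is all of $\CC^\mu$, and the block gives no equation.

Since $(t-s)^2+2ds-(2dt-d^2)=(t-s-d)^2$, the equations are equivalent to
\[
\sum_s\varepsilon^{(t-s-d)^2}\sum_{u\in S_i}g^{d,s}_{iu}W^{s,t}_u\equiv\xi_i\pmod{L_i}.
\]
They are polynomial in $\varepsilon$, and at $\varepsilon=0$ only the term $s=t-d$ survives. The system then splits into $ab$ copies of the original one, in the disjoint sets of unknowns $(W^{s,t}_U,g^{t-s,s})$. It is therefore square and has $N^{ab}$ real regular solutions. By (F2) they persist for small $\varepsilon>0$, where the rescaling of the unknowns is invertible.
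\end{proof}

We combine these lemmas. With the notation \eqref{eq:param}, set
\[
N=\left(\frac{(\kappa\rho)!}{(\rho!)^\kappa}\right)^{\tau ab},\qquad P=b\alpha+(a+b-1)\pi .
\]
Padding to $m$ columns and applying Lemma~\ref{lem:edge}(i) gives
\begin{align}\label{eq:lower}
A(a\kappa,m,m+P)\ge N\quad\text{if }m\ge\max\{a\kappa,b\mu\}.
\end{align}
Adding instead $a\kappa$ columns on the left and applying Lemma~\ref{lem:edge}(ii) gives an acyclic, generically locally identifiable network with an edge of ambiguity at least $N$. Its numbers of unmeasured, excited and measured nodes are
\begin{align}\label{eq:acyclic}
a\kappa,\qquad a\kappa+b\mu,\qquad a\kappa+2b\mu+P+1 .
\end{align}

\medskip
\textbf{Proof of Theorem \ref{thm:main}:}
The right-hand side of \eqref{eq:upper} is nondecreasing in $k$, $m$ and $p$, and $\binom{m+p}{m}\le(\mathrm e(1+p/m))^m$. Hence
\[
\log A(k,m,p)\le km\log\min\{k,\mathrm e(1+p/m)\}.
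\]
As $\theta\ge2$, this is at most $3km\log\theta$. It is $(1+o(1))km\log\theta$ when $p/m\to\infty$. Both upper bounds follow.

\medskip
For the lower bound in (i), suppose first that $m<400$. Then $km\log\theta$ is bounded, and it suffices to use the network of Corollary~\ref{cor:every} with $N=2$, which has an edge of ambiguity two. For $m\ge400$, take $\rho=1$ and
\begin{gather*}
\kappa=\tau=\max\{2,\lfloor\sqrt\theta\rfloor\},\\
b=\lfloor m/(20\kappa)\rfloor,\qquad a=\min\{b,\lfloor k/\kappa\rfloor\}.
\end{gather*}
We have $\kappa\le\sqrt m$ and $\kappa\le\theta\le\min\{k,2p/m\}$. So both floors are at least one, and $b\ge m/(40\kappa)$, $a\ge k/(40\kappa)$. Also $\mu=4\kappa-1$, $\alpha\le2\kappa^2$ and $\pi=\kappa^2$. The first number in \eqref{eq:acyclic} is at most $k$, the second is at most $5b\kappa\le m$, and the third is at most
\[
9b\kappa+4b\kappa^2\le\frac{9m}{20}+\frac{\kappa m}{5}\le p .
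\]
From $\kappa!\ge\kappa^{\kappa/2}$ and $\kappa^4\ge(\kappa+1)^2>\theta$ we obtain
\[
\log N\ge\tfrac12ab\kappa^2\log\kappa\ge\frac{km\log\theta}{12800}.
\]

\medskip
For the lower bound in (ii), consider any sequence of triples with $m,p/m\to\infty$. Passing to a subsequence, we may assume that $k$ is constant or tends to infinity. In the first case take $\kappa=k$ and $\rho=\lfloor\min\{m,p/m\}^{1/3}\rfloor$. In the second case $\theta\to\infty$, and we take $\rho=\lfloor\log\theta\rfloor$ and $\kappa=\lfloor\theta/\rho^3\rfloor$. In both cases
\begin{gather*}
\rho\to\infty,\qquad\kappa\rho^2=o(\min\{m,p/m\}),\\
\kappa\lfloor k/\kappa\rfloor\sim k,\qquad\log\kappa\sim\log\theta .
\end{gather*}
Set $\tau=\kappa\rho$, so that $\mu\le\kappa(\rho+1)^2$, and
\[
a=\lfloor k/\kappa\rfloor,\qquad b=\lfloor m/(\kappa(\rho+1)^2)\rfloor .
\]
Then $a\kappa\le k\le m$ and $b\mu\le m$. Moreover $b\alpha\le m\kappa\rho$, $a\pi\le m\kappa\rho^2$ and $b\pi\le m\kappa$. Thus eventually $m+P\le4m\kappa\rho^2\le p$, and \eqref{eq:lower} gives $A(k,m,p)\ge N$.

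The number $(\kappa\rho)!/(\rho!)^\kappa$ is the largest of at most $(\kappa\rho+1)^\kappa$ multinomial coefficients with sum $\kappa^{\kappa\rho}$. Its logarithm is therefore $(1-o(1))\kappa\rho\log\kappa$ as $\rho\to\infty$, uniformly in $\kappa\ge2$. Consequently
\[
\log N\sim(a\kappa)(b\kappa\rho^2)\log\kappa\sim km\log\theta ,
\]
which completes the proof.
\cqfd

In terms of the number of nodes alone, we obtain the following.

\medskip
\begin{corol}\label{cor:n}
On at most $n$ nodes, every generically locally identifiable network or edge has ambiguity at most $2^{n^2/2}$. For $n\ge48$ there is an acyclic, generically locally identifiable network on at most $n$ nodes with an edge of ambiguity at least
\[
4^{\lfloor n/16\rfloor\lfloor n/48\rfloor}=2^{n^2/384-O(n)} .
\]
On a nonempty open set of real network matrices, this edge takes at least that many values among the real candidates.
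\end{corol}
\medskip

\begin{proof}
After reversing the edges if necessary, $m\le p$. The bound \eqref{eq:upper} is then at most $2^{k(m+p)}\le2^{2kp}\le2^{n^2/2}$.

For the construction, take $\kappa=\tau=2$ and $\rho=1$. Then $\mu=7$, $\alpha=6$, $\pi=4$ and $N=4^{ab}$. The network \eqref{eq:acyclic} has $8a+24b-3$ nodes, and we choose $a=\lfloor n/16\rfloor$, $b=\lfloor n/48\rfloor$. The last claim is part of Lemma~\ref{lem:edge}(ii).
\end{proof}

\section{CONCLUSION}

We have determined the order of growth of the information that a successful local identifiability test can leave undetermined at one frequency. Selecting the true network among its candidates requires $\Theta(n^2)$ bits in the worst case. This remains true when the graph is acyclic, the gains are real and only one edge is of interest.

The leading constant is exact when $m$ and $p/m$ both grow. We have not determined it for bounded $p/m$, and we made no attempt to optimize the constants $1/384$ and $1/2$ of Corollary~\ref{cor:n}. Our examples are dense, and we do not know whether the ambiguity is always $2^{O(|E|)}$.

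\appendix
\subsection{Proof of Lemma \ref{lem:edge}}

(i) Choose a real $Q$ that agrees with the prescribed entries. Each solution of \eqref{eq:relation} determines $\gamma$, so we obtain $N$ real points with the same image under $\Phi$. The variables $\gamma$ parametrize $\bigoplus_iL_i$ bijectively. Modulo this space, the derivative of $(\xi_i)_i$ in $(W_U,g)$ is the Jacobian of \eqref{eq:relation}. Hence the Jacobian of $\Phi$ is invertible at the $N$ points.

These points thus have disjoint neighborhoods that $\Phi$ maps diffeomorphically onto a common open set, both over $\CC$ and over $\mathbb R$. Replace this set by a nonempty open subset whose $N$ local preimages avoid the proper algebraic set where the coordinate changes of Lemma~\ref{lem:real} fail. On these preimages $K$ has full column rank, and each network matrix has at least $N$ candidates. The complex open sets contain generic points, which proves (i). On the real open sets, the $N$ candidates are real.

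\medskip
(ii) By (F2), we may perturb the prescribed entries so that the first $k\times k$ block of $W$ is invertible. For fixed $W$ the relations are linear in $g$, so a regular solution is determined by its matrix $W$. The $N$ matrices are thus distinct. Since they share an invertible block, their row spaces $\Lambda_1,\dots,\Lambda_N$ are distinct and have dimension $k$.

Choose generic real vectors $\eta_1,\dots,\eta_{m-k}$ and then a generic real $\xi$. Add the $\eta_j$ as auxiliary vectors, and add the relation
\[
\sum_{u=1}^kg_uW_u\equiv\xi\pmod{\spn(\eta_1,\dots,\eta_{m-k})}.
\]
The span is a complement of every $\Lambda_\nu$. So each solution extends uniquely, and stays real and regular. The enlarged system is still anchored.

In the $\nu$-th solution, the coefficient $\gamma$ of $\eta_1$ is a linear form in $\xi$ with kernel $\Lambda_\nu+\spn(\eta_2,\dots,\eta_{m-k})$. For $\nu\ne\nu'$ we have $\dim(\Lambda_\nu+\Lambda_{\nu'})\ge k+1$, so the two kernels together span $\CC^m$. The $N$ forms are therefore distinct, and take distinct values at $\xi$. This coefficient is an edge value. Apply the argument of (i) to the enlarged system, with neighborhoods so small that this coordinate has disjoint ranges on them.
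\cqfd

\subsection{Proof of Lemma \ref{lem:factor}}

Write a vector of $\CC^\mu$ as $(\varphi_1,\dots,\varphi_\ell,\sigma)$, where each $\varphi_j$ is a polynomial in $\lambda$ of degree at most $\rho$ and $\sigma$ is a scalar. For $u=1,\dots,\kappa$, let $W_u=(W_{u1},\dots,W_{u\ell},\sigma_u)$ with
\[
W_{uj}=\begin{cases}\varepsilon^{(j-u)^2}f_{uj}&\text{if }0\le j-u<\tau,\\0&\text{otherwise.}\end{cases}
\]
Each $f_{uj}$ is monic of degree $\rho$, and its $\rho$ other coefficients are unknown. The real constants $\varepsilon>0$ and $\sigma_u$ are chosen below.

There is one relation for each pair $(d,i)$ with $0\le d<\tau$ and $1\le i\le\kappa\rho$. It uses all rows, has right-hand side $(0,\dots,0,1)$, and has the subspace
\[
L_{d,i}=\{(\varphi_1,\dots,\varphi_\ell,0):\varphi_j(i)=0\text{ for }d<j\le d+\kappa\}.
\]
As auxiliary vectors, take the polynomials $(\lambda-i)\lambda^l$, for $1\le i\le\kappa\rho$ and $0\le l<\rho$, placed in each of the $\ell$ blocks. There are $\alpha$ of them, and together with the standard vectors they contain a basis of every $L_{d,i}$.

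Let $Z_{d,i}$ be the $\kappa\times\kappa$ matrix with $(u,v)$ entry $W_{u,d+v}(i)$. The relation $(d,i)$, with coefficient row $g$, reads
\begin{align}\label{eq:kernel}
gZ_{d,i}=0,\qquad\sum_ug_u\sigma_u=1 .
\end{align}
There are $\pi(\kappa+1)$ equations and $\kappa\tau\rho+\pi\kappa=\pi(\kappa+1)$ unknowns, so the system is square.

\medskip
We first solve the square system $\det Z_{d,i}=0$ in the coefficients of the $f_{uj}$. Every permutation $\omega$ of $\{1,\dots,\kappa\}$ satisfies
\[
\sum_u(d+\omega(u)-u)^2=\kappa d^2+\sum_u(\omega(u)-u)^2 .
\]
So $\varepsilon^{-\kappa d^2}\det Z_{d,i}$ is polynomial in $\varepsilon$, and at $\varepsilon=0$ the rescaled equations are
\begin{align}\label{eq:product}
\prod_{u=1}^\kappa f_{u,u+d}(i)=0,\qquad0\le d<\tau,\quad1\le i\le\kappa\rho .
\end{align}
For each $d$, choose an ordered partition $(R_1,\dots,R_\kappa)$ of $\{1,\dots,\kappa\rho\}$ into sets of size $\rho$, and put $f_{u,u+d}=\prod_{i\in R_u}(\lambda-i)$. This gives $\big((\kappa\rho)!/(\rho!)^\kappa\big)^\tau$ real solutions of \eqref{eq:product}.

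They are regular. Indeed, for $i\in R_u$, the differential of equation $(d,i)$ is a nonzero multiple of $\delta f_{u,u+d}(i)$. A polynomial $\delta f_{u,u+d}$ of degree less than $\rho$ that vanishes on $R_u$ is zero. By (F2), we can fix $\varepsilon>0$ such that the determinantal system has at least as many real regular solutions.

\medskip
At these solutions the differential of each $\det Z_{d,i}$ is nonzero, so $Z_{d,i}$ has rank exactly $\kappa-1$. Choose the real vector $(\sigma_u)$ so that it is orthogonal to none of the finitely many left kernels. Then \eqref{eq:kernel} has a unique solution $g$ in every case, and it is real.

It remains to check regularity for the full system. A vector in the kernel of its Jacobian satisfies, for every relation,
\[
\delta g\,Z+g\,\delta Z=0,\qquad\sum_u\delta g_u\,\sigma_u=0 .
\]
Multiplying the first equation by a nonzero right kernel vector $\nu$ of $Z$ gives $g\,\delta Z\,\nu=0$. The adjugate of $Z$ is a nonzero multiple of $\nu g$, so this says $\delta(\det Z)=0$. Regularity of the determinantal system gives $\delta W=0$. Then $\delta g$ is a multiple of $g$, and the second equation gives $\delta g=0$.
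\hfill\rule{2mm}{2mm}

\end{document}
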